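# A Short Proof of the Finite-Time Bound for Distributionally Robust TD Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust temporal-difference (TD) learning estimates the worst-case value of a policy from one trajectory of a nominal model. Mandal, Murthy and Srikant gave a finite-time bound for a two-time-scale version of this method with linear function approximation. We give a short, self-contained proof. One telescoping inequality handles the Markov noise on both time-scales, and one weighted sum yields both stability and the convergence rate. The resulting bound needs no burn-in, halves the step-size threshold for the square-root rate, and halves the coefficient of the dual approximation error. For total variation sets, we recover the original theorem as stated. For Wasserstein sets, the original statement tacitly requires weak duality at negative multipliers. We prove it whenever that inequality holds, show that it can be false otherwise, and give a one-term correction under which it always holds.

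## 1 Introduction

A policy trained in one environment is often used in a slightly different one. Robust Markov decision processes (MDPs) account for this by evaluating the policy against the least favorable transition kernel in an uncertainty set (Iyengar, 2005; Nilim & El Ghaoui, 2005). For large state spaces, one would like to learn this value from a single trajectory using few parameters.

In the tabular case, Liang et al. (2023) prove asymptotic convergence of a method that tracks dual variables on a faster time-scale. Mandal et al. (2025) approximate both the value function and the dual variables linearly, and stabilize the method with a target network. Their Theorem 1, which covers total variation (TV) and Wasserstein sets, is the subject of this paper. A later version of their preprint treats $\chi^2$ sets with a different algorithm, in which dual and value parameters are learned in separate stages. We know of no other proof of the two-time-scale bound.

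There are two standard ways to treat Markov noise in such analyses. The first conditions on the history one mixing time earlier (Srikant & Ying, 2019), and is the route taken by Mandal et al. (2025). Their argument involves three lags, a covariance estimate for the dual gaps, and a recursion unrolled across two burn-in periods. The second way uses Poisson's equation (Benveniste et al., 1990). Recent applications include two-time-scale linear recursions (Haque et al., 2024), unprojected TD (Lee & Orabona, 2026), and mirror descent (Paul & Bhatnagar, 2026; Biyikoglu & Srikant, 2026). We need only one scalar consequence of the second method, and it can be proved directly.

**Contributions.** The proof rests on three simplifications, and it leads to one correction.

1. **One noise estimate for both time-scales.** The expected cost of replacing samples by stationary averages is bounded by the total movement of the functions being sampled (Lemma 2). No lag is chosen, and the updates are not split into several kinds of noise.

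2. **The second moment of the dual gap from its first moment.** The regret bound for projected ascent holds from every starting time. This gives the second moment in one line, without covariances (Lemma 3).

3. **Stability and rate from one inequality.** After multiplication by $k^{\mu c}$, the slow recursion telescopes from time zero. All step-size regimes are treated together (Lemma 4).

4. **Negative Wasserstein multipliers.** The algorithm can leave the half-line on which Wasserstein duality holds. We quantify the effect, show that it can be nonzero, and remove it (Section 3.1 and Appendix D.2).

The underlying devices are classical. The regret calculation is due to Zinkevich (2003), and applying mixing to function values rather than gradients follows Duchi et al. (2012). The passage from first to second moments is the simplest case of the Meyer–Garsia energy inequality (see Kikuchi, 1992). Recursions with steps $c/k$ go back at least to Chung (1954), and Mitra (2024) bounds unprojected TD iterates by induction. Our outer-loop step is that of Chen et al. (2023) and Mandal et al. (2025), in the spirit of Munos & Szepesvári (2008). Each of these steps is proved below in the form needed.

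## 2 Model and Preliminaries

**Model.** Let $\mathcal S$ and $\mathcal A$ be finite, and write $z=(s,a)\in\mathcal Z:=\mathcal S\times\mathcal A$. We are given a reward $R:\mathcal Z\to[-1,1]$, a discount factor $\gamma\in(0,1)$ and a policy $\pi$. Put $H:=1/(1-\gamma)$. Data come from a nominal kernel $P_0$. An unmarked norm is Euclidean.

**Assumption 1.** Under $\pi$ and $P_0$, the state-action chain $Z_k=(S_k,A_k)$ is irreducible and aperiodic.

Let $d^\pi$ be its stationary law, and write $\langle f\rangle:=\sum_z d^\pi(z)f(z)$. Fix $C_{\rm mix}<\infty$ and $\rho\in(0,1)$ such that

$$
\big\|\mathbb P(Z_n\in\cdot\mid Z_0=z)-d^\pi\big\|_{\rm TV}\le C_{\rm mix}\rho^n\qquad(z\in\mathcal Z,\ n\ge0).\tag{1}
$$

**Robust value functions.** Each $z$ has a nonempty compact set $\mathcal P_z$ of distributions on $\mathcal S$. Define

$$
\sigma^V(z):=\min_{q\in\mathcal P_z}q^\top V,\qquad V^Q(s):=\sum_a\pi(a|s)Q(s,a),\qquad \mathcal TQ:=R+\gamma\sigma^{V^Q}.
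$$

Averages and minima are nonexpansive, so $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is the robust value function $Q^{\rm rob,\pi}$ (Iyengar, 2005), and $\|Q^{\rm rob,\pi}\|_\infty\le H$.

### 2.1 Function Approximation and Its Challenges

The value features $\phi(z)$ and dual features $\psi(z)$ have norm at most one. Let $\Phi$ have rows $\phi(z)^\top$, and assume

$$
\Lambda:=\langle\phi\phi^\top\rangle\succeq\mu I\quad\text{for some }\mu>0.
$$

The weighted projection onto the range of $\Phi$ is $\Pi f:=\Phi\Lambda^{-1}\langle\phi f\rangle$. Let $\mathrm{Clip}$ truncate each coordinate to $[-H,H]$, and let $\mathcal Q$ be the set of all functions $\mathrm{Clip}(\Phi\theta)$. The value approximation error is

$$
\epsilon_{\rm approx}:=\sup_{Q\in\mathcal Q}\|\mathrm{Clip}(\Pi\mathcal TQ)-\mathcal TQ\|_\infty .
$$

Two obstacles shape the algorithm. The operator $\Pi\mathcal T$ need not contract, so the target is frozen for blocks of $K$ steps. Also, a single transition does not in general give an unbiased estimate of $\sigma^V(z)$, so a dual problem is solved alongside the TD updates.

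## 3 Robust TD Learning with Linear Function Approximation

### 3.1 Uncertainty Sets

The algorithm sees the uncertainty set only through a sampled dual objective $\hat F(\lambda;V,s')$ and a fixed choice $\hat G(\lambda;V,s')$ of its super-gradient in $\lambda$. We need one property.

**Condition F.** Whenever $\|V\|_\infty\le H$, the map $\lambda\mapsto\hat F(\lambda;V,s')$ is concave and $1$-Lipschitz on $\mathbb R$, and $|\hat F(0;V,s')|\le2H$.

In both examples, $\mathcal P_z$ is the ball of radius $\delta$ around $P_0(\cdot|z)$. Both distances are at most one, so we take $\delta\in(0,1]$.

**Total variation uncertainty set.** For the distance $\frac12\|q-q'\|_1$,

$$
\hat F=\min\{V(s'),\lambda\}-\delta(\lambda-\min V),\qquad \hat G=\mathbf 1_{\{V(s')\ge\lambda\}}-\delta.\tag{2}
$$

**Wasserstein-$\ell$ uncertainty set.** Let $W_\ell$, $\ell\ge1$, be the Wasserstein distance for a metric $\mathrm{dist}\le1$ on $\mathcal S$. With $y^*$ attaining the minimum below,

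$$
\hat F=\min_y\{V(y)+\lambda\,\mathrm{dist}(s',y)^\ell\}-\delta^\ell\lambda,\qquad \hat G=\mathrm{dist}(s',y^*)^\ell-\delta^\ell.\tag{3}
$$

Formulas (2) and (3) are those of Mandal et al. (2025). Wasserstein duality concerns $\lambda\ge0$, but the algorithm may evaluate (3) at negative $\lambda$. We therefore also consider

$$
\hat F=\min_y\{V(y)+\lambda\,\mathrm{dist}(s',y)^\ell\}-\delta^\ell\max\{\lambda,0\},\qquad \hat G=\mathrm{dist}(s',y^*)^\ell-\delta^\ell\mathbf 1_{\{\lambda\ge0\}},\tag{3$'$}
$$

which agrees with (3) for $\lambda\ge0$. All three choices satisfy Condition F (Appendix B).

### 3.2 Algorithm and Main Results

#### 3.2.1 Robust Policy Evaluation Algorithm

Fix $c,\beta_0,B_\nu>0$, and set

$$
\alpha_k=\frac c{k+1},\qquad \beta_k=\frac{\beta_0}{\sqrt{k+1}},\qquad \mathcal M_\nu=\{\nu:\|\nu\|\le B_\nu\}.
$$

**Algorithm 1** (Mandal et al., 2025). Start from $\theta_{0,0}=0$, a point $\nu_{0,0}\in\mathcal M_\nu$ and any state. For $t=0,\dots,T-1$:

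1. Freeze $\hat Q_t=\mathrm{Clip}(\Phi\theta_{t,0})$ and $V=V^{\hat Q_t}$.

2. For $k=0,\dots,K-1$, observe the next transition $(Z_k,S_{k+1})$ and compute, with the index $t$ suppressed,

$$
\begin{aligned}
\nu_{k+1}&=\mathrm{Proj}_{\mathcal M_\nu}\big(\nu_k+\beta_k\hat G(\psi(Z_k)^\top\nu_k;V,S_{k+1})\,\psi(Z_k)\big),\\
\bar\nu_k&=\frac1{\lceil k/2\rceil}\sum_{l=\lfloor k/2\rfloor}^{k-1}\nu_l\qquad(\bar\nu_0:=\nu_0),\\
TD_{k+1}&=R(Z_k)+\gamma\hat F(\psi(Z_k)^\top\bar\nu_k;V,S_{k+1})-\phi(Z_k)^\top\theta_k,\\
\theta_{k+1}&=\theta_k+\alpha_k\,TD_{k+1}\,\phi(Z_k).
\end{aligned}
$$

3. Carry over $\theta_{t+1,0}=\theta_{t,K}$, $\nu_{t+1,0}=\nu_{t,K}$ and $S_{t+1,0}=S_{t,K}$.

The final estimate is $\hat Q_T=\mathrm{Clip}(\Phi\theta_{T,0})$. We have made two conventions explicit: the initial dual parameter is feasible, and the empty average $\bar\nu_0$ equals $\nu_0$.

#### 3.2.2 Main Result

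Write $F^V_\nu(z):=\mathbb E_{S'\sim P_0(\cdot|z)}\hat F(\psi(z)^\top\nu;V,S')$. With $V$ ranging over $\{V^Q:Q\in\mathcal Q\}$, define

$$
\epsilon^{\rm dual}_{\rm approx}:=\sup_V\inf_{\nu\in\mathcal M_\nu}\|\sigma^V-F^V_\nu\|_\infty,\qquad
\kappa:=\sup_{V,\ \nu\in\mathcal M_\nu,\ z}\big(F^V_\nu(z)-\sigma^V(z)\big)_+ .
$$

The first quantity is the dual approximation error of Mandal et al. (2025), since $\sigma^V$ is the optimal dual value (Appendix B). The second vanishes exactly when weak duality, $F^V_\nu\le\sigma^V$, holds throughout $\mathcal M_\nu$. Their bias estimate uses this inequality.

Finally, put $p:=\mu c$ and

$$
r_n:=n^{-p}\sum_{k=1}^nk^{p-2}=
\begin{cases}
\mathcal O(n^{-p}),&p<1,\\
\mathcal O((1+\log n)/n),&p=1,\\
\mathcal O(1/n),&p>1.
\end{cases}\tag{4}
$$

Throughout, $C$ denotes a finite constant that depends only on $(\mu,c,\beta_0,B_\nu,C_{\rm mix},\rho)$ and may change between occurrences. In particular, it does not depend on $\gamma$, $T$ or $K$. Numbered constants have the same dependence but are fixed.

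**Theorem 1 (Finite-time bound).** *Under Assumption 1 and Condition F, for all $T,K\ge1$,*

$$
\mathbb E\|\hat Q_T-Q^{\rm rob,\pi}\|_\infty\le\gamma^T\|\hat Q_0-Q^{\rm rob,\pi}\|_\infty+\frac{C\sqrt{r_K}}{(1-\gamma)^2}+\frac{\epsilon_{\rm approx}}{1-\gamma}+\frac{\sqrt2\,(\epsilon^{\rm dual}_{\rm approx}+2\kappa)}{\mu(1-\gamma)}.
$$

**Corollary 1 (The bound of Mandal et al., 2025, Theorem 1).** *Let Assumption 1 hold. Consider the TV set with (2), the Wasserstein set with (3′), or the Wasserstein set with (3) and $\kappa=0$. For all $T,K\ge1$,*

$$
\mathbb E\|\hat Q_T-Q^{\rm rob,\pi}\|_\infty\le\gamma^T\|\hat Q_0-Q^{\rm rob,\pi}\|_\infty+\frac{\mathrm{rate}_{\rm inner}(K)}{(1-\gamma)^2}+\frac{\epsilon_{\rm approx}}{1-\gamma}+\frac{2\sqrt2\,(1+\frac2K)^{\mu c/4}\epsilon^{\rm dual}_{\rm approx}}{\mu(1-\gamma)},\tag{5}
$$

*where*

$$
\mathrm{rate}_{\rm inner}(K)=
\begin{cases}
\mathcal O(K^{-\mu c/4}),&\mu c<2,\\
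\mathcal O\big((\log K)^{1/2}K^{-1/2}\big),&\mu c=2,\\
\mathcal O(K^{-1/2}),&\mu c>2.
\end{cases}
$$

The restriction on (3) cannot be dropped. Appendix D.2 gives a two-state example in which (5) is false.

**Corollary 2 (Sample complexity).** *In the setting of Corollary 1, let $\mu c>1$ and $\epsilon\in(0,1)$. Then $T=\lceil H\log(H/\epsilon)\rceil$ blocks of length $K=\lceil H^4/\epsilon^2\rceil$ give expected error at most $C\epsilon$ plus the two approximation terms. For fixed $\gamma$, this is $\tilde{\mathcal O}(1/\epsilon^2)$ transitions.*

## 4 Key Ideas and Proof Outline

We state the four steps here and prove them in Appendix C. Block $t$ aims at the parameter $\theta_t^*:=\Lambda^{-1}\langle\phi\,\mathcal T\hat Q_t\rangle$, and its error is $e_{t,k}:=\theta_{t,k}-\theta_t^*$. Contraction of $\mathcal T$ reduces the theorem to a bound on these errors.

**Lemma 1 (Outer loop).** *On every sample path,*

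$$
\|\hat Q_{t+1}-Q^{\rm rob,\pi}\|_\infty\le\gamma\|\hat Q_t-Q^{\rm rob,\pi}\|_\infty+\|e_{t,K}\|+\epsilon_{\rm approx}.
$$

Now fix a block, and drop $t$ and $V$ from the notation. Let $\mathcal F_k$ be the whole history through $Z_k$, including earlier blocks, and write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. Then $V$ and $\theta^*$ are $\mathcal F_0$-measurable, while $\theta_k$, $\nu_k$ and $\bar\nu_k$ are $\mathcal F_k$-measurable.

**The noise term.** A function that changes over time is the sum of its increments. Each increment is known when it appears, and the chain then mixes.

**Lemma 2 (Markov noise).** *Let $f_j,\dots,f_n$ be random real functions on $\mathcal Z$, with $f_k$ being $\mathcal F_k$-measurable. With $\tau:=2C_{\rm mix}/(1-\rho)$,*

$$
\Big|\mathbb E_j\sum_{k=j}^n\big(f_k(Z_k)-\langle f_k\rangle\big)\Big|\le\tau\,\mathbb E_j\Big[\|f_j\|_\infty+\sum_{k=j}^{n-1}\|f_{k+1}-f_k\|_\infty\Big].
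$$

**The bias term.** Put $b_k:=\langle|\sigma-F_{\bar\nu_k}|\rangle$ and $\bar\epsilon:=\epsilon^{\rm dual}_{\rm approx}+2\kappa$. We apply Lemma 2 to the values of the dual objective. These are Lipschitz in $\nu$, even though the super-gradients may jump.

**Lemma 3 (Fast time-scale).** *For $0\le k<K$, we have $\mathbb E\,b_k^2\le2\bar\epsilon^2+C/(k+1)$.*

**The slow recursion.** Put $x_k:=\mathbb E\|e_k\|^2$ and $\eta:=2\bar\epsilon^2/\mu^2$. We apply Lemma 2 again, now to the cross term in the expansion of $\|e_{k+1}\|^2$.

**Lemma 4 (Slow time-scale).** *There is a constant $C_2$ such that every block satisfies $x_K\le\eta+C_2\,r_K(H^2+x_0)$.*

Since $r_K\to0$, Lemma 4 also keeps the initial errors of successive blocks bounded once $K$ is large. For the remaining values of $K$, clipping alone proves the theorem.

## 5 Discussion

1. **Steps that are no longer needed.** Besides being shorter, the argument avoids four steps of Mandal et al. (2025) that are not justified as written.
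   - Their Appendix C.2.1 bounds the expected norm of the sampling error by the mixing rate. Mixing controls only the norm of its expectation.
   - Their Lemma 5 conditions on the current iterates but retains the lagged law of $Z_k$.
   - Their Lemma 6 infers geometric decay of the covariances of the dual gaps from mixing, although those gaps depend on the whole past.
   - Their Appendix C.3 starts every block at $\theta=0$, although the algorithm carries $\theta$ over.

2. **Constants.** We recover the rates and parameter dependence of their Theorem 1. Their Theorem 2 also lists the values of the hidden constants produced by the estimates above, and we do not claim those particular values. Our Corollary 2 displays a factor $H$ in the number of blocks that their sample count suppresses.

3. **Other settings.** Theorem 1 applies to any rectangular uncertainty set with a sampled objective satisfying Condition F. It also extends to robust Q-learning (Appendix E).

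## A Contents

Appendix B checks the properties of the two uncertainty sets. Appendix C contains the entire proof of Theorem 1. Appendix D proves the corollaries and gives the Wasserstein counterexample. Appendix E treats Q-learning.

## B Conditions Satisfied by the TV and Wasserstein-$\ell$ Uncertainty Sets

**Lemma 5.** *The objectives (2), (3) and (3′) satisfy Condition F. For (2) and (3′), $\kappa=0$. For (3), $\kappa=0$ whenever every point mass is at $W_\ell$-distance at least $\delta$ from every $P_0(\cdot|z)$.*

For the proof, fix $z$ and $V$ with $\|V\|_\infty\le H$. Let $S'\sim P_0(\cdot|z)$ and $F(\lambda):=\mathbb E\hat F(\lambda;V,S')$. Choose $y_0$ with $V(y_0)=v:=\min V$, and note that $v\le\sigma^V(z)$.

### B.1 Total Variation Uncertainty Set

The function (2) is concave with slopes $1-\delta$ and $-\delta$, and $|\hat F(0)|\le2H$.

If $\lambda\ge v$, then $\min\{V,\lambda\}$ takes values in $[v,\lambda]$. Every $q\in\mathcal P_z$ therefore satisfies

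$$
q^\top V\ge q^\top\min\{V,\lambda\}\ge\mathbb E\min\{V(S'),\lambda\}-\delta(\lambda-v)=F(\lambda).
$$

If $\lambda<v$, then $F(\lambda)=(1-\delta)\lambda+\delta v\le v$. Hence $\kappa=0$.

### B.2 Wasserstein-$\ell$ Uncertainty Set

The functions (3) and (3′) are sums of concave functions. Their slopes lie in $[-1,1]$, and they equal $v$ at zero.

Let $\lambda\ge0$ and $q\in\mathcal P_z$. Couple $Y\sim q$ with $S'$ so that $\mathbb E\,\mathrm{dist}(S',Y)^\ell\le\delta^\ell$. Then

$$
q^\top V\ge\mathbb E\big[V(Y)+\lambda\,\mathrm{dist}(S',Y)^\ell\big]-\lambda\delta^\ell\ge F(\lambda).
$$

For $\lambda<0$, take $y=y_0$ in the minimum. With (3′), this gives $F(\lambda)\le v$. With (3), it gives

$$
F(\lambda)\le v+\lambda\big(\mathbb E\,\mathrm{dist}(S',y_0)^\ell-\delta^\ell\big),
$$

which is at most $v$ under the stated condition on point masses. ∎

**Remark.** Strong duality gives $\sigma^V(z)=\sup_{\lambda\in\mathbb R}F(\lambda)$ for TV and $\sigma^V(z)=\sup_{\lambda\ge0}F(\lambda)$ for Wasserstein. For TV, equality in B.1 is attained by moving the top $\delta$ of the mass to $y_0$ and taking $\lambda$ to be the corresponding quantile of $V(S')$. For Wasserstein, this is linear programming duality (Gao & Kleywegt, 2023). These identities serve only to match our definition of $\epsilon^{\rm dual}_{\rm approx}$ with the original one.

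## C Convergence Analysis of Algorithm 1 and the Proof of Theorem 1

A run has finitely many possible trajectories, so all expectations are finite. Condition F implies that $\nu\mapsto F_\nu(z)$ is concave and $1$-Lipschitz, and that $|\hat G|\le1$. Since $\|\sigma\|_\infty\le H$ and $\|\mathcal T\hat Q_t\|_\infty\le1+\gamma H=H$, we also have

$$
|\hat F(\lambda;V,s')|\le2H+B_\nu\ \ \text{for }|\lambda|\le B_\nu,\qquad\|\theta_t^*\|\le H/\mu,\qquad\eta\le CH^2.\tag{6}
$$

### C.1 Outer Loop: Proof of Lemma 1

Because $\Phi\theta_t^*=\Pi\mathcal T\hat Q_t$, the difference $\hat Q_{t+1}-Q^{\rm rob,\pi}$ equals

$$
\big[\mathrm{Clip}(\Phi\theta_{t,K})-\mathrm{Clip}(\Phi\theta_t^*)\big]+\big[\mathrm{Clip}(\Pi\mathcal T\hat Q_t)-\mathcal T\hat Q_t\big]+\big[\mathcal T\hat Q_t-\mathcal TQ^{\rm rob,\pi}\big].
$$

The brackets have sup norms at most $\|e_{t,K}\|$, $\epsilon_{\rm approx}$ and $\gamma\|\hat Q_t-Q^{\rm rob,\pi}\|_\infty$, respectively. ∎

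### C.2 Inner Loop

#### C.2.1 Markov Noise: Proof of Lemma 2

Write $f_k=\sum_{i=j}^k\Delta_i$, where $\Delta_j=f_j$ and $\Delta_i=f_i-f_{i-1}$ for $i>j$. Since $\Delta_i$ is $\mathcal F_i$-measurable, the Markov property and (1) give

$$
\big|\mathbb E_i[\Delta_i(Z_k)-\langle\Delta_i\rangle]\big|\le2C_{\rm mix}\rho^{k-i}\|\Delta_i\|_\infty\qquad(k\ge i).
$$

Apply $\mathbb E_j$, sum over $k\in[i,n]$, and then sum over $i\in[j,n]$. ∎

#### C.2.2 Fast Time-Scale: Proof of Lemma 3

Let $\nu^*$ maximize $\langle F_\nu\rangle$ over $\mathcal M_\nu$, chosen as a function of $V$. Put

$$
f_l:=F_{\nu^*}-F_{\nu_l},\qquad g_l:=\langle f_l\rangle\ge0,\qquad D_l:=\|\nu_l-\nu^*\|^2\le4B_\nu^2.
$$

**First moment.** Nonexpansiveness of the projection and the super-gradient inequality give

$$
\mathbb E_lD_{l+1}\le D_l-2\beta_lf_l(Z_l)+\beta_l^2.
$$

Fix $0\le j<k$. Summing by parts, using that $1/\beta_l$ increases and $\sum_{l<k}\beta_l\le2\beta_0\sqrt k$, we obtain

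$$
\mathbb E_j\sum_{l=j}^{k-1}f_l(Z_l)\le\mathbb E_j\sum_{l=j}^{k-1}\Big(\frac{D_l-D_{l+1}}{2\beta_l}+\frac{\beta_l}2\Big)\le\Big(\frac{2B_\nu^2}{\beta_0}+\beta_0\Big)\sqrt k.
$$

Since $\|f_j\|_\infty\le2B_\nu$ and $\|f_{l+1}-f_l\|_\infty\le\beta_l$, Lemma 2 yields

$$
\mathbb E_j\sum_{l=j}^{k-1}g_l\le C_0\sqrt k,\qquad C_0:=\frac{2B_\nu^2}{\beta_0}+\beta_0+2\tau(B_\nu+\beta_0).\tag{7}
$$

**Second moment.** Each $g_j$ is nonnegative and $\mathcal F_j$-measurable. Using (7) twice,

$$
\mathbb E\Big(\sum_{l<k}g_l\Big)^2\le2\,\mathbb E\sum_{j<k}\Big(g_j\,\mathbb E_j\sum_{l=j}^{k-1}g_l\Big)\le2C_0^2k.
$$

Let $\bar g_k:=\langle F_{\nu^*}-F_{\bar\nu_k}\rangle\ge0$. Concavity gives $\bar g_k\le\frac2k\sum_{l<k}g_l$ for $k\ge1$, and $\bar g_0\le2B_\nu$. Thus $\mathbb E\bar g_k^2\le C/(k+1)$.

Finally, $|\sigma-F_\nu|\le\sigma-F_\nu+2\kappa$ pointwise, and $\langle\sigma-F_{\nu^*}\rangle\le\epsilon^{\rm dual}_{\rm approx}$ by the choice of $\nu^*$. Hence $b_k\le\bar\epsilon+\bar g_k$, so $b_k^2\le2\bar\epsilon^2+2\bar g_k^2$. ∎

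#### C.2.3 Slow Time-Scale: Proof of Lemma 4

Define

$$
u_k(z):=R(z)+\gamma F_{\bar\nu_k}(z)-\phi(z)^\top\theta_k,\qquad h_k(z):=u_k(z)\,\phi(z)^\top e_k,\qquad M_k:=H+\|e_k\|.
$$

Then $\mathbb E_k[TD_{k+1}]=u_k(Z_k)$ and $\mathbb EM_k^2\le2(H^2+x_k)$.

**Increments.** We have $\bar\nu_1=\bar\nu_0$. At each later step, the averaging window either gains one point or exchanges one point. Therefore $\|\bar\nu_{k+1}-\bar\nu_k\|\le4B_\nu/(k+1)$.

By (6), both $|TD_{k+1}|$ and $\|u_k\|_\infty$ are at most $CM_k$. It follows that $\|e_{k+1}-e_k\|$ and $\|u_{k+1}-u_k\|_\infty$ are at most $CM_k/(k+1)$. For the product $h_k$, this gives

$$
\|h_k\|_\infty\le CM_k^2,\qquad\|h_{k+1}-h_k\|_\infty\le\frac{CM_k^2}{k+1}.\tag{8}
$$

**Drift.** The definition of $\theta^*$ says that $\langle\phi\,(R+\gamma\sigma-\phi^\top\theta^*)\rangle=0$. Hence

$$
\begin{aligned}
2\langle h_k\rangle&=-2e_k^\top\Lambda e_k+2\gamma\big\langle(F_{\bar\nu_k}-\sigma)\,\phi^\top e_k\big\rangle\\
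&\le-2\mu\|e_k\|^2+2b_k\|e_k\|\ \le\ -\mu\|e_k\|^2+b_k^2/\mu .
\end{aligned}
$$

Expanding $\|e_{k+1}\|^2$ gives $x_{k+1}\le x_k+2\alpha_k\mathbb Eh_k(Z_k)+C\alpha_k^2(H^2+x_k)$. With $\xi_k:=\mathbb E[h_k(Z_k)-\langle h_k\rangle]$, the drift bound and Lemma 3 turn this into

$$
x_{k+1}-\eta\le\Big(1-\frac p{k+1}\Big)(x_k-\eta)+\frac{2c\,\xi_k}{k+1}+\frac{C(H^2+x_k)}{(k+1)^2}.\tag{9}
$$

**Telescoping.** For all $k\ge0$,

$$
\big|(k+1)^p-p(k+1)^{p-1}-k^p\big|\le C(k+1)^{p-2}.
$$

This is Taylor's theorem for $k\ge1$, and the left side is $|1-p|$ for $k=0$. Multiply (9) by $(k+1)^p$ and use $|x_k-\eta|\le C(H^2+x_k)$:

$$
(k+1)^p(x_{k+1}-\eta)\le k^p(x_k-\eta)+2c(k+1)^{p-1}\xi_k+C(k+1)^{p-2}(H^2+x_k).\tag{10}
$$

Now take $f_k=(k+1)^{p-1}h_k$ in Lemma 2. By (8), $\|f_0\|_\infty\le CM_0^2$ and $\|f_{k+1}-f_k\|_\infty\le C(k+1)^{p-2}M_k^2$. Therefore

$$
\sum_{k<n}(k+1)^{p-1}\xi_k\le C\sum_{k<n}(k+1)^{p-2}(H^2+x_k).
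$$

Summing (10) over $k<n$ and dividing by $n^p$, we get

$$
x_n\le\eta+C_1r_nX_{n-1}\quad(1\le n\le K),\qquad\text{where }X_n:=H^2+\max_{k\le n}x_k.\tag{11}
$$

**Stability.** By (11), $X_n\le\max\{X_{n-1},\,H^2+\eta+C_1r_nX_{n-1}\}$. Choose a constant $n_0$ such that $C_1r_n\le\frac12$ for all $n>n_0$. Then

$$
X_n\le CX_{n-1}\quad(n\le n_0),\qquad X_n\le\max\{X_{n-1},\,2(H^2+\eta)\}\quad(n>n_0).
$$

Thus $X_n\le C(H^2+x_0)$ for every $n\le K$. Substituting this into (11) at $n=K$ proves the lemma. ∎

### C.3 Proof of Theorem 1

Suppose first that $C_2r_K>\frac14$. Clipping gives

$$
\|\hat Q_T-Q^{\rm rob,\pi}\|_\infty\le2H\le4\sqrt{C_2r_K}\,H^2,
$$

and the theorem holds.

Now suppose that $C_2r_K\le\frac14$, and restore the block index. Since $e_{t+1,0}=e_{t,K}+\theta_t^*-\theta_{t+1}^*$, Lemma 4 and (6) give

$$
x_{t+1,0}\le2x_{t,K}+8H^2/\mu^2\le\tfrac12x_{t,0}+CH^2.
$$

As $x_{0,0}\le H^2/\mu^2$, we have $x_{t,0}\le CH^2$ for every $t$. Lemma 4 then yields

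$$
\mathbb E\|e_{t,K}\|\le\sqrt{x_{t,K}}\le\frac{\sqrt2\,\bar\epsilon}{\mu}+CH\sqrt{r_K}.
$$

Take expectations in Lemma 1, insert this bound, and iterate using $\sum_{i\ge0}\gamma^i=H$. ∎

## D Remaining Proofs

### D.1 Proofs of the Corollaries

By Lemma 5, Condition F holds and $\kappa=0$ in each case of Corollary 1. Put $\mathrm{rate}_{\rm inner}(K):=C\sqrt{r_K}$. By (4), this is $\mathcal O(K^{-p/2})$ for $p<1$, $\mathcal O(\sqrt{(1+\log K)/K})$ for $p=1$, and $\mathcal O(K^{-1/2})$ for $p>1$. In particular, it is $\mathcal O(K^{-p/4})$ for $p<2$ and $\mathcal O(K^{-1/2})$ for $p\ge2$. Since $\sqrt2\le2\sqrt2(1+2/K)^{p/4}$, Theorem 1 implies (5).

For Corollary 2, $\hat Q_0=0$ gives $\gamma^T\|\hat Q_0-Q^{\rm rob,\pi}\|_\infty\le He^{-T/H}\le\epsilon$. Also, $H^2\sqrt{r_K}\le CH^2/\sqrt K\le C\epsilon$. ∎

### D.2 The Bound (5) Can Fail for Objective (3)

Take $\mathcal S=\{0,1\}$ with one action, and set

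$$
P_0(\cdot|s)=(\tfrac12,\tfrac12),\quad R(s)=s,\quad\gamma=\tfrac12,\quad\mathrm{dist}(0,1)=1,\quad\ell=1,\quad\delta=\tfrac34.
$$

Use one-hot value features, the scalar dual feature $\psi\equiv1$, and $B_\nu=4$. Then $H=2$ and $\Pi=I$, so $\epsilon_{\rm approx}=0$.

Let $V$ have minimum $v$ and maximum $v+w$, where $0\le w\le4$. The Wasserstein ball contains every distribution on $\mathcal S$. Hence $\sigma^V=v$ and $Q^{\rm rob,\pi}=(0,1)$. Averaging (3) over the next state gives

$$
F^V_\nu=v-\tfrac34\nu+\tfrac12\min\{0,w+\nu\}+\tfrac12\min\{w,\nu\}.
$$

This equals $v$ at $\nu=0$, and it attains its maximum over $\mathbb R$, namely $v+w/4$, at $\nu=-w$. Both points lie in $\mathcal M_\nu$. Thus $\epsilon^{\rm dual}_{\rm approx}=0$, whether the optimal dual value is read as a supremum over $\lambda\ge0$ or over $\mathbb R$. The right side of (5) therefore tends to zero as $T,K\to\infty$.

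On the other hand, $v+w/4$ is the worst-case mean of $V$ over the TV ball of radius $\frac14$. Apply Theorem 1 to that uncertainty set while keeping the objective (3), so that the algorithm is unchanged. For this pairing, $\epsilon_{\rm approx}=\epsilon^{\rm dual}_{\rm approx}=\kappa=0$, and the robust value function is $(\frac14,\frac54)$. So $\hat Q_T$ converges in mean to $(\frac14,\frac54)$ as $T,K\to\infty$. Its expected distance from the Wasserstein value $(0,1)$ tends to $\frac14$, which contradicts (5). ∎

## E Robust Q-Learning

Let a behavior policy satisfying Assumption 1 generate the data, and take stationary averages under that policy. Replace $V^Q(s)$ by $\max_aQ(s,a)$ in the algorithm, in $\mathcal T$, and in the definitions of $\epsilon_{\rm approx}$, $\epsilon^{\rm dual}_{\rm approx}$ and $\kappa$. The fixed point of $\mathcal T$ is then the optimal robust value function $Q^{\rm rob,*}$ (Iyengar, 2005).

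Appendix C uses only two properties of the map $Q\mapsto V^Q$: it is nonexpansive in the sup norm, and $\|V^Q\|_\infty\le\|Q\|_\infty$. The maximum over actions has both. Theorem 1 and its corollaries therefore hold with $Q^{\rm rob,*}$ in place of $Q^{\rm rob,\pi}$.
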